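# Dimension dependence of the projector-splitting integrator for tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about the growth of the time-stepping error of the tensor-train projector-splitting integrator with the number $d$ of modes. We consider vector fields that are $\varepsilon$-close to tangential and have a fixed bound and Lipschitz constant, and we assume that the substeps are solved exactly. For the Lie–Trotter scheme with stepsize $h$, the worst-case stepsize error is of exact order $dh$ for time-dependent fields, $\sqrt d\,h$ for autonomous fields, and $h\log d$ for autonomous fields whose derivative also has a fixed Lipschitz constant, as long as these quantities are small. The same quantities give the sharp convergence thresholds of the Strang scheme. The upper bounds are independent of ranks and singular values, and the lower bounds occur at rank one. The coefficient of $\varepsilon$ is $O(\sqrt d)$ in general and is independent of $d$ if the mode sizes and ranks satisfy $n_j\ge 3r_{j-1}r_j$. For the Tucker integrator the factor $\sqrt d$ persists for smooth autonomous fields.

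**Key words.** tensor train, dynamical low-rank approximation, splitting integrator, lower bounds, quadratic variation

**AMS subject classifications.** 15A69, 65L05, 65L70

## 1. Introduction

Tensor trains are used because their storage cost grows only linearly with the number $d$ of modes. In this paper we ask how the *error of their time integration* grows with $d$. We consider the differential equation

$$\dot A(t)=F(t,A(t)),\qquad A(0)=A_0\in\mathcal V=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}. \tag{1.1}$$

Dynamical low-rank approximation [6] projects $F$ onto the tangent spaces of a manifold, here the manifold $\mathcal N_{\mathbf r}$ of tensor trains of rank $\mathbf r$. The projector-splitting integrator [10, 11], known in physics as one-site TDVP [3], solves the projected equation by sweeps of $d$ forward and $d-1$ backward substeps.

Kieri, Lubich, and Walach [5, Theorem 3.1] proved that the Lie–Trotter and Strang versions satisfy

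$$\|Y_n-A(t_n)\|\le c_0\delta+c_1\varepsilon+c_2h \tag{1.2}$$

for bounded Lipschitz fields. Here $\delta$ is the initial error and $\varepsilon$ bounds the normal component of $F$. The constants do not depend on singular values, but they depend on $d$ in an unspecified way, through an induction that adds one matrix local error per mode. The later bounds for Tucker tensors [12] and tree tensor networks [1] are also recursive, and the second-order analysis in [7] sums normal components over the modes. Zhang [17] showed that $h$ cannot be replaced by $h^2$ in (1.2) for the Strang scheme. We know of no earlier lower bound for the dependence of $c_2$ on $d$.

Our purpose is to show that *for the Lie–Trotter scheme the optimal $c_2$ grows like $d$, $\sqrt d$, or $\log d$, depending on the class of vector fields*. With the final time and the bounds for $F$ fixed, the growth $\omega(d)$ is as follows.

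| Case | Vector field | $\omega(d)$ |
|---|---|---|
| (a) | bounded, Lipschitz in $Y$, time-dependent (the setting of [5]) | $d$ |
| (b) | in addition autonomous | $\sqrt d$ |
| (c) | in addition with Lipschitz derivative | $\ln d$ |

The upper bounds require $\omega(d)h$ to be small. For $\delta=\varepsilon=0$, the worst-case error of either scheme tends to zero if and only if $\omega(d)h\to0$. Time-dependent fields can be admitted in (b) and (c) by reversing the time argument in the backward substeps, at no extra cost. We also show that $c_1$ can be taken independent of $d$ when $n_j\ge3r_{j-1}r_j$ for all $j$.

The factors $d$ and $\sqrt d$ are caused by the backward substeps. The logarithm is that of triangular truncation [8], whose role in Gauss–Seidel and coordinate descent iterations is known [13, 14]. To reach it, we show that for smooth fields the contributions of the backward substeps largely cancel. This uses the chain structure of tensor trains and fails for Tucker tensors.

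The results have limitations. They concern the worst case, and the examples are chosen depending on $d$ and $h$. In applications the bounds for $F$ may themselves grow with $d$, so we keep them explicit. For small mode sizes we obtain only $c_1=O(\sqrt d)$ and do not know whether this is optimal. For the Strang scheme in case (c) we determine the convergence threshold, but not the exact size of the error.

Section 2 contains the upper bounds and section 3 the lower bounds. Section 4 treats Tucker tensors.

## 2. The projector-splitting integrator for tensor trains with many modes

After an example, we recall the integrator and prove error bounds that are explicit in $d$. Tensors carry the Euclidean norm, operators the induced norm, and $H_m=1+\frac12+\dots+\frac1m$ with $H_0=0$.

### 2.1. A motivating example

The integrator conserves norm and energy for linear Schrödinger equations [3]. Nevertheless, no stepsize proportional to the inverse norm of the Hamiltonian is safe for all $d$.

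Let $e_0,e_1$ be the standard basis of $\mathbb C^2$. Let $\Omega=e_0^{\otimes d}$, and let $\Omega_j$ have $e_1$ in position $j$ and $e_0$ elsewhere. Put

$$F(Y)=-\mathrm i\,\mathsf HY=\sum_{j\ne k}\frac{\langle\Omega_k,Y\rangle}{j-k}\,\Omega_j .$$

Hilbert's inequality [4] states that a matrix with off-diagonal entries $1/(j-k)$ and zero diagonal has norm at most $\pi$. Thus $\mathsf H$ is Hermitian with $\|\mathsf H\|\le\pi$ and $\mathsf H\Omega=0$.

At rank one, the Lie–Trotter integrator solves the Galerkin equation for each factor in turn. Between two factors it solves the Galerkin equation on the line through the current tensor backward in time. Write $u(\theta)=\cos\theta\,e_0+\sin\theta\,e_1$.

**Proposition 2.1.** *Let $0<h\le1$, $m=\lceil e^{4/h}\rceil$, and $\sqrt d\;2^{-\lfloor (d-1)/m\rfloor}<\eta\le\frac14$. One rank-one Lie–Trotter step from $Y_0=A_0=u(\eta)\otimes e_0^{\otimes(d-1)}$ has the error $\|Y_1-A(h)\|>\frac14$.*

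*Proof.* Since $F$ is real and skew-symmetric, the backward substeps leave real tensors unchanged. The $i$th forward substep rotates the $i$th factor of $\bigotimes_k u(\theta_k)$ with the constant velocity

$$\dot\theta_i=\Big(\prod_{k\ne i}\cos^2\theta_k\Big)\sum_{k\ne i}\frac{\tan\theta_k}{i-k}. \tag{2.1}$$

The angles of $Y_1$ therefore satisfy $\theta_1=\eta$ and

$$\theta_i=h\Big(\prod_{k<i}\cos^2\theta_k\Big)\sum_{k<i}\frac{\tan\theta_k}{i-k},\qquad i\ge2.$$

Suppose that $|\langle\Omega,Y_1\rangle|^2=\prod_k\cos^2\theta_k\ge\frac12$. Then $\sum_k\tan^2\theta_k\le1$. By the Cauchy–Schwarz inequality and induction, $0\le\theta_i\le\pi/\sqrt6<\pi/2$. Hence $\sum_i\theta_i\le\sqrt d$ and $\theta_i\ge\frac h2\sum_{k<i}\theta_k/(i-k)$. Summation gives

$$\sum_{i\le n}\theta_i\ \ge\ \frac h2H_m\sum_{i\le n-m}\theta_i\ \ge\ 2\sum_{i\le n-m}\theta_i .$$

It follows that $\sqrt d\ge2^{\lfloor(d-1)/m\rfloor}\eta$, a contradiction. Since $\langle\Omega,A(h)\rangle=\cos\eta$, the error is at least $\cos\frac14-2^{-1/2}>\frac14$. ∎

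For large $d$ and $h=8/\ln d$, a single step thus amplifies a perturbation of a stationary state from size $O(\sqrt d\,2^{-\sqrt d})$ to order one. The time-continuous rank-one approximation is the coupled system (2.1). It conserves $\sum_i\sin^2\theta_i$ and stays near $\Omega$, so the failure comes from the splitting.

### 2.2. The splitting scheme

Let $d\ge2$, and let $Y^{\langle i\rangle}$ be the unfolding of $Y$ whose rows are indexed by the modes $1,\dots,i$. The manifold $\mathcal N_{\mathbf r}$, assumed nonempty, is given by $\operatorname{rank}Y^{\langle i\rangle}=r_i$, with $r_0=r_d=1$. Its elements are products of cores of size $r_{i-1}\times n_i\times r_i$, and generic cores give an element of $\mathcal N_{\mathbf r}$. The products of the first $i$ cores and of the remaining cores are the left and right interface matrices at the cut $i$.

A sweep [11] starts from a right-orthonormal representation of $Y_0$ and builds a left-orthonormal representation of $Y_1$ by QR factorizations. Rank deficiency is allowed, with any choice of the QR factors.

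Let $Q_i$ be the orthogonal projection, acting on the modes $i+1,\dots,d$, onto the range of the *old* right interface. Let $P_i$ be that, acting on the modes $1,\dots,i$, onto the range of the *new* left interface. With $P_0=Q_d=I$ and $P_d=Q_0=0$ we have

$$P_i\le P_{i-1},\qquad Q_{i-1}\le Q_i,\qquad P_iQ_j=Q_jP_i\quad(i\le j). \tag{2.2}$$

Put $K_i=P_{i-1}Q_i$ and $S_i=P_iQ_i$, which are the projections $P_i^+$ and $P_i^-$ of [5]. Starting from $x_0=Y_0$, a sweep on $[0,h]$ solves for $i=1,\dots,d$

$$\begin{aligned}
\dot y_i(t)&=K_iF(t,y_i(t)), & y_i(0)&=x_{i-1},\\
\dot z_i(t)&=S_iF(\tau(t),z_i(t)), & z_i(h)&=y_i(h),\qquad x_i=z_i(0).
\end{aligned} \tag{2.3}$$

The result is $Y_1=x_d=y_d(h)$.

The scheme of [5] corresponds to $\tau(t)=h-t$, for then $w(t)=z_i(h-t)$ solves $\dot w=-S_iF(t,w)$. We call this the *original clock* and $\tau(t)=t$ the *retraced clock*. For autonomous $F$ they give the same method.

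A Lie–Trotter step is one sweep. A Strang step consists of two sweeps of length $h/2$, the second with the modes in reverse order.

### 2.3. Error bounds

We use the assumptions of [5]. The field $F$ is continuous, and for all $t\in[0,T]$ and $Y,\widetilde Y\in\mathcal V$,

$$\|F(t,Y)\|\le B,\qquad\|F(t,Y)-F(t,\widetilde Y)\|\le L\|Y-\widetilde Y\|. \tag{2.4}$$

Moreover, $\|Y_0-A_0\|\le\delta$ and

$$\operatorname{dist}\big(F(t,Y),\mathcal T_Y\mathcal N_{\mathbf r}\big)\le\varepsilon\qquad\text{for all }Y\in\mathcal N_{\mathbf r}. \tag{2.5}$$

We define a rate $\lambda$ in three cases.

- **(a)** The original clock is used. Then $\lambda=2dL$.
- **(b)** $F$ is autonomous, or the retraced clock is used. Then $\lambda=3\sqrt d\,L$.
- **(c)** In addition to (b), $F$ has a real derivative $F'$ with respect to $Y$ that is Lipschitz in $Y$ with constant $L'$. Then $\lambda=(2+\ln d)(3L+4hBL')$.

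**Theorem 2.2.** *Under these assumptions, and if $h\lambda\le\frac12$, the Lie–Trotter and Strang schemes satisfy*

$$\|Y_n-A(t_n)\|\le e^{Lt_n}\delta+\frac{e^{Lt_n}-1}{L}\,\big(\kappa\varepsilon+5\lambda Bh\big),\qquad t_n=nh\le T, \tag{2.6}$$

*with $\kappa=\sqrt{d-1}$. If $n_j\ge3r_{j-1}r_j$ for all $j$, then (2.6) also holds with $\kappa=4$.*

### 2.4. Proof of Theorem 2.2

Estimating the substeps one by one loses a factor $d$, so we treat the sweep as a whole. Define

$$\begin{aligned}
\Pi_i&=P_{i-1}-P_i, & D_i&=K_i-S_i=\Pi_iQ_i,\\
N_i&=\Pi_i(I-Q_i), & E_i&=K_i-S_{i-1}=P_{i-1}(Q_i-Q_{i-1}).
\end{aligned}$$

By (2.2), two orthogonality relations hold, however much the bases change during the sweep.

- The projections $D_1,N_1,\dots,D_d,N_d$ are mutually orthogonal and sum to $I$. We put $N=\sum_iN_i$ and note that $N_d=0$.
- The projections $E_1,\dots,E_d$ are mutually orthogonal, and $S_i-S_{i-1}=E_i-D_i$.

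We exploit them through quadratic variation in the mode index. For finite sequences in a normed space, let

$$[v]=\max\Big(\sum_{J}\Big\|\sum_{i\in J}v_i\Big\|^2\Big)^{1/2},\qquad \operatorname{var}(a)=\big[(a_{i+1}-a_i)_i\big],$$

where the maximum is over all families of disjoint index intervals $J$. Then $[\,\cdot\,]$ is a norm, and $\sum_J[v|_J]^2\le[v]^2$ for disjoint intervals. The next lemma is the borderline case of an inequality of Young [16], with his proof.

**Lemma 2.3.** *In a real inner product space,*

$$\Big|\sum_{i=1}^m\langle a_i,v_i\rangle\Big|\le\big(\|a_1\|+H_{m-1}\operatorname{var}(a)\big)[v]. \tag{2.7}$$

*In particular, for mutually orthogonal projections $R_i$,*

$$[(R_ia_i)_i]=\Big\|\sum_{i=1}^mR_ia_i\Big\|\le\|a_1\|+H_{m-1}\operatorname{var}(a). \tag{2.8}$$

*Proof.* For $m\ge2$, the Cauchy–Schwarz inequality gives an index $i$ with
$$\|a_{i+1}-a_i\|\,\|v_{i+1}\|\le\operatorname{var}(a)[v]/(m-1).$$
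Delete $a_{i+1}$ and replace $v_i,v_{i+1}$ by their sum. This changes the sum in (2.7) by $\langle a_{i+1}-a_i,v_{i+1}\rangle$ and increases neither $\operatorname{var}(a)$ nor $[v]$. Induction proves (2.7). For (2.8) take $v_i=R_i\xi$ with $\|\xi\|=1$. ∎

We apply the lemma with the real part of the inner product of $\mathcal V$. The following estimate for a sweep does not use (2.5).

**Lemma 2.4.** *If $h\lambda\le\frac12$, then $\|x_i-Y_0\|\le2hB$ for all $i$, and*

$$\Big\|Y_1-Y_0-(I-N)\int_0^hF(s,Y_0)\,ds\Big\|\le2\lambda Bh^2, \tag{2.9}$$

$$\Big\|\sum_iN_i\big(F(t,x_i)-F(t,Y_0)\big)\Big\|\le\lambda Bh. \tag{2.10}$$

*In case (c), the bound $B$ is needed only for $F(t,Y_0)$.*

*Proof.* Let $e_i=x_i-x_{i-1}-D_i\int_0^hF(s,Y_0)\,ds$, so that (2.9) concerns $\sum_ie_i$. In cases (a) and (b) we show, with $\rho=\max_i\|x_i-Y_0\|$, that

$$\Big\|\sum_{i\le m}e_i\Big\|\le\tfrac12h\lambda(\rho+2hB)\qquad\text{for all }m. \tag{2.11}$$

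Since $\sum_{i\le m}D_i$ is a projection, this implies $\rho\le hB+\frac14(\rho+2hB)$. Hence $\rho\le2hB$, and (2.9) follows. The left-hand side of (2.10) is then at most $\sqrt d\,L\rho\le\lambda Bh$. In proving (2.11) we use $\|y_i(t)-Y_0\|\le\rho+hB$.

*Case (a).* From (2.3),

$$e_i=\int_0^h\Big(D_i\big(F(s,y_i(s))-F(s,Y_0)\big)+S_i\big(F(s,y_i(s))-F(s,z_i(h-s))\big)\Big)ds .$$

Because $y_i(h)=z_i(h)$, we have $\|y_i(s)-z_i(h-s)\|\le hB$. Thus $\|e_i\|\le hL(\rho+2hB)$, which gives (2.11).

*Case (b).* We omit the time argument of $F$. The difference $q_i=z_i-y_i$ satisfies $q_i(0)=x_i-x_{i-1}$ and

$$q_i(t)=\int_t^h\Big(D_iF(y_i)-S_i\big(F(z_i)-F(y_i)\big)\Big)ds. \tag{2.12}$$

Orthogonality gives $\sum_i\|D_iF(y_i)\|\le\sqrt d\,B+dL(\rho+hB)$. By Grönwall's inequality,

$$\sum_i\|q_i(t)\|\le he^{hL}\big(\sqrt d\,B+dL(\rho+hB)\big).$$

Put $a=hL\sqrt d\le\frac16$. Using (2.12) at $t=0$ and the orthogonality of the $D_i$ again, we obtain

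$$\Big\|\sum_{i\le m}e_i\Big\|\le a(\rho+hB)+e^{hL}\big(ahB+a^2(\rho+hB)\big)\le\tfrac65a(\rho+2hB).$$

This implies (2.11).

*Case (c).* Let $z_0\equiv Y_0$ and $p_i=y_i-z_{i-1}$. The companion of (2.12) is

$$p_i(t)=\int_0^t\Big(E_iF(y_i)+S_{i-1}\big(F(y_i)-F(z_{i-1})\big)\Big)ds. \tag{2.13}$$

Set $\ell=2+\ln d\ge1+H_{d-1}$ and

$$\rho_m=\max_{0\le t\le h}\Big([(p_i(t))_{i\le m}]+[(q_i(t))_{i\le m}]\Big).$$

We fix $m$ and restrict all sequences to $i\le m$. At each time, the sequences $(y_i)$ and $(z_i)$ lie within $\rho_m$ of $Y_0$ and have variation at most $\rho_m$. By (2.8),

$$[(E_iF(y_i))_i]\le B+\ell L\rho_m,\qquad[(D_iF(y_i))_i]\le B+\ell L\rho_m. \tag{2.14}$$

The projections $S_i$ in the remaining terms are not mutually orthogonal. However, $S_i-S_{i-1}=E_i-D_i$ shows that

$$\operatorname{var}\big((S_i\xi)_i\big)\le2\qquad\text{for }\|\xi\|=1. \tag{2.15}$$

Write $F(y_i)-F(z_{i-1})=G_ip_i$, where $G_i$ is the mean of $F'$ over the segment from $z_{i-1}$ to $y_i$. Then $\|G_i\|\le L$ and $\operatorname{var}(G)\le L'\rho_m$. The vectors $a_i=G_i^*S_{i-1}\xi$ therefore satisfy $\|a_i\|\le L$ and $\operatorname{var}(a)\le2L+L'\rho_m$. On each interval $J$, (2.7) yields

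$$\Big\|\sum_{i\in J}S_{i-1}G_ip_i\Big\|\le\ell(2L+L'\rho_m)\,[p|_J].$$

Squaring and summing over disjoint intervals gives

$$\big[\big(S_{i-1}(F(y_i)-F(z_{i-1}))\big)_i\big]\le\ell(2L+L'\rho_m)\rho_m. \tag{2.16}$$

The same argument gives the same bound for $\big(S_i(F(z_i)-F(y_i))\big)_i$. The integration intervals in (2.12) and (2.13) have total length $h$, so

$$\rho_m\le hB+h\ell(3L+L'\rho_m)\rho_m. \tag{2.17}$$

We deduce $\rho_m\le2hB$ by induction, starting from $\rho_0=0$. Note that $hL\le\frac1{12}$. If $\rho_{m-1}\le2hB$, then $\|F(z_{m-1})\|\le(1+2hL)B$. From
$$\dot p_m=E_mF(z_{m-1})+K_m\big(F(y_m)-F(z_{m-1})\big)$$
and Grönwall's inequality we get $\|p_m(t)\|\le2Bt$. Hence $\|F(y_m)\|\le(1+4hL)B$, and (2.12) gives $\|q_m(t)\|\le2B(h-t)$. Thus $\rho_m\le4hB$. Now (2.17) implies $\rho_m\le hB+h\lambda\rho_m$, so that $\rho_m\le2hB$.

Finally, (2.12), (2.8), and (2.16) give $\|\sum_ie_i\|\le h\ell(3L+L'\rho_d)\rho_d\le2\lambda Bh^2$. By (2.8), the left-hand side of (2.10) is at most $\ell L\rho_d\le\lambda Bh$. ∎

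It remains to bound $NF$. The projection $N$ combines new left bases with old right bases. When singular values are small, it can be far from the normal projections at both $Y_0$ and $Y_1$.

**Lemma 2.5.** *We have $\|N_iF(t,x_i)\|\le\varepsilon$ for all $i$. If $n_j\ge3r_{j-1}r_j$ for all $j$, then also*

$$\|NF(t,Y_1)\|\le4\varepsilon+2L\|Y_1-Y_0\|. \tag{2.18}$$

*Proof.* For $i<d$, the tensor $x_i$ is the product of the first $i$ new cores, an $r_i\times r_i$ matrix, and the remaining old cores. If $x_i\in\mathcal N_{\mathbf r}$, then $(I-P_i)(I-Q_i)$ annihilates its tangent space, and the first claim follows from (2.5). Otherwise we perturb the factors generically and pass to the limit. The projections converge because the interface matrices have full rank.

For (2.18), we construct one nearby tensor train at which (2.5) controls all cuts at once. Put $Y=Y_1$ and $\rho=\|(I-Q_1)Y\|$, so that $\rho\le\|Y_1-Y_0\|$. We prove $\|NF(t,Y)\|\le4\varepsilon+2L\rho$. Perturbing the cores of $Y$ with the $Q_j$ fixed, we may assume $Y\in\mathcal N_{\mathbf r}$.

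Write $Y=\nu U_d$ with $\nu=\|Y\|$, $U_0=1$, and $U_j=(U_{j-1}\otimes I)C_j$. Here the cores $C_j:\mathbb C^{r_j}\to\mathbb C^{r_{j-1}}\otimes\mathbb C^{n_j}$ are isometries.

Let $Z$ be the tangential part of $F(t,Y)$. It arises from variations $\dot C_j$ of the cores. The mode-$j$ fibers of $C_j$ and $\dot C_j$ span a space $\mathcal E_j\subset\mathbb C^{n_j}$ of dimension at most $2r_{j-1}r_j$. Let $O_j$ project mode $j$ orthogonally onto $\mathcal E_j$, and put $O_{\le j}=O_1\cdots O_j$ and $O=O_{\le d}$. Then $OZ=Z$, and each $O_k$ commutes with each $P_j$. The assumption on $n_j$ provides isometries

$$\iota_j:\mathbb C^{r_{j-1}}\otimes\mathbb C^{r_j}\to\mathcal E_j^\perp .$$

*The comparison tensor.* For $2\le j\le d$, let $w_j=(Q_j-Q_{j-1})Y$. The columns of $w_j^{\langle j-1\rangle}$ lie in the range of $U_{j-1}$, so there is an $r_{j-1}\times r_{j-1}$ matrix $M_j$ with

$$w_j^{\langle j-1\rangle}\big(w_j^{\langle j-1\rangle}\big)^*=\nu^2U_{j-1}M_jM_j^*U_{j-1}^*. \tag{2.19}$$

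Its Frobenius norm $\mu_j$ satisfies $\sum_j\mu_j^2=\rho^2/\nu^2\le1$. With the standard basis $(e_\alpha)$ of $\mathbb C^{r_{j-1}}$, define cores

$$\Xi_jv=\sum_\alpha M_je_\alpha\otimes\iota_j(e_\alpha\otimes v),\qquad\text{so that}\quad\Xi_j^*\Xi_j=\mu_j^2I .$$

Let $\widetilde Y$ be obtained from $Y$ by replacing $C_j$ with $C_j+\Xi_j$ for $j\ge2$. Then $\widetilde Y=\sum_{J\subset\{2,\dots,d\}}Y_J$, where $Y_J$ has the core $\Xi_j$ for $j\in J$ and $C_j$ otherwise. These terms are orthogonal, and $\|Y_J\|=\nu\prod_{j\in J}\mu_j$. Hence

$$\|\widetilde Y-Y\|^2=\nu^2\Big(\prod_j(1+\mu_j^2)-1\Big)\le(e-1)\rho^2 .$$

Since $O\widetilde Y=Y$ and $O$ cannot increase ranks, $\widetilde Y\in\mathcal N_{\mathbf r}$. The tangential part $\widetilde Z$ of $F(t,\widetilde Y)$ at $\widetilde Y$ satisfies

$$\|\widetilde Z-Z\|\le2\varepsilon+\sqrt{e-1}\,L\rho. \tag{2.20}$$

Furthermore, $Y_{\{k\}}=\sum_\alpha U_{k-1}M_ke_\alpha\otimes\psi_\alpha$ with orthogonal vectors $\psi_\alpha$ of norm $\nu$. Comparison with (2.19) shows that

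$$\|RY_{\{k\}}\|=\|Rw_k\|\quad\text{for every operator $R$ acting only on modes }1,\dots,k-1. \tag{2.21}$$

*The estimate at a cut.* Fix $j<d$. The unfolding $\widetilde Z^{\langle j\rangle}$ is tangent to the matrices of rank $r_j$ at $\widetilde Y^{\langle j\rangle}$. Thus $\widetilde Z=R\widetilde Y+R'\widetilde Y$, where $R$ acts on the modes up to $j$ and $R'$ on the others.

The tensor $O_{\le j}\widetilde Y$ has the left interface $U_j$, so $\Pi_jO_{\le j}R'\widetilde Y=0$. Also, $O_{\le j}$ is injective on the column space of $\widetilde Y^{\langle j\rangle}$. There is therefore an operator $R_j$, acting on the modes up to $j$, with

$$\Pi_jO_{\le j}\widetilde Z=R_jO_{\le j}\widetilde Y=\sum_{J\subset\{j+1,\dots,d\}}R_jY_J .$$

The terms of this sum are still orthogonal, and applying $O_{j+1}\cdots O_d$ gives $\Pi_jO\widetilde Z=R_jY$. With (2.21),

$$\|N_jO\widetilde Z\|^2=\|(I-Q_j)R_jY\|^2=\sum_{k>j}\|R_jw_k\|^2=\sum_{k>j}\|R_jY_{\{k\}}\|^2\le\|\Pi_j(I-O)\widetilde Z\|^2 .$$

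Summing over $j$ yields $\|NO\widetilde Z\|\le\|(I-O)\widetilde Z\|$. Since $OZ=Z$,

$$\|NZ\|\le\|O(Z-\widetilde Z)\|+\|(I-O)(Z-\widetilde Z)\|\le\sqrt2\,\|Z-\widetilde Z\| .$$

By (2.20), $\|NF(t,Y)\|\le(1+2\sqrt2)\varepsilon+\sqrt{2(e-1)}\,L\rho\le4\varepsilon+2L\rho$. ∎

The enrichment of the cores resembles White's density-matrix correction [15] and the basis enrichment of [2], although here it serves only in the proof. A different comparison matrix is used for $d=2$ in [18].

*Proof of Theorem 2.2.* By (2.10), the first part of Lemma 2.5, and orthogonality,

$$\|NF(t,Y_0)\|\le\sqrt{d-1}\,\varepsilon+\lambda Bh .$$

Under the condition on the mode sizes, (2.18) gives instead
$$\|NF(t,Y_0)\|\le4\varepsilon+6LBh\le4\varepsilon+2\lambda Bh.$$

The exact solution starting from $Y_0$ differs at time $h$ from $Y_0+\int_0^hF(s,Y_0)\,ds$ by at most $\frac12LBh^2$. With (2.9), the local error of a sweep is at most $h(\kappa\varepsilon+5\lambda Bh)$. We propagate the local errors by the exact flow and use $h\sum_{j<n}e^{Ljh}\le(e^{Lt_n}-1)/L$ to obtain (2.6). For the Strang scheme we apply the same argument to its $2n$ sweeps of length $h/2$. ∎

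### 2.5. Remarks and extensions

**2.5.1. Linear Schrödinger equations.** For $F(Y)=-\mathrm i\mathsf HY$, Lemma 2.4(c) shows that a sweep at any rank satisfies

$$\|Y_1-Y_0\|\le2h\|\mathsf HY_0\|\qquad\text{if}\quad6h\|\mathsf H\|(2+\ln d)\le1 .$$

In Proposition 2.1 we have $\|\mathsf HY_0\|\le\pi\eta$. This stepsize restriction is therefore sharp up to a constant factor.

**2.5.2. Freezing the vector field.** Suppose that all substeps use $F(t,Y_0)$, as in the increment form of the integrator [10, 11]. Then $Y_1=Y_0+(I-N)\int_0^hF(s,Y_0)\,ds$ exactly, and $\|Y_1-Y_0\|\le hB$. The proof of (2.18) still applies. If $n_j\ge3r_{j-1}r_j$, the local error is thus at most $h(4\varepsilon+\frac72LBh)$ for all $d$ and $h$. The growth with $d$ proved below is the price of re-evaluating $F$ along the sweep.

## 3. Lower bounds

We now show that none of the three rates can be improved, even without small singular values.

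### 3.1. The worst-case error

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge6$, $n_j\ge2$, $\mathbf r=(1,\dots,1)$, and $1/h\in\mathbb N$. For either scheme and each of the cases (a)–(c), there is a problem with $T=B=L=1$ and $\delta=\varepsilon=0$ such that*

$$\|Y_{1/h}-A(1)\|\ \ge\ c\cdot\begin{cases}\min(1,dh)&\text{in case (a)},\\ \min(1,\sqrt d\,h)&\text{in case (b)},\\ \min(1,h\ln d)^p&\text{in case (c)}.\end{cases}$$

*Here $p=1$ for Lie–Trotter and $p=2$ for Strang. The field is autonomous in (b) and (c). In (c) it is infinitely differentiable, with $L'=1$.*

**Corollary 3.2.** *Let $T=B=L=L'=1$, $d\ge6$, and $1/h\in\mathbb N$. Let $\omega=d,\sqrt d,\ln d$ in cases (a), (b), (c), respectively.*

1. *Suppose $\varepsilon\le1$ and $\omega h\le\frac1{30}$. Take the supremum of the Lie–Trotter error at $t=1$ over all admissible problems and all ranks and mode sizes with $n_j\ge3r_{j-1}r_j$. It lies between two positive absolute multiples of $\delta+\varepsilon+\omega h$. The same holds for Strang in cases (a) and (b).*
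2. *Suppose $\delta=\varepsilon=0$, and allow all ranks and mode sizes. For either scheme, the worst-case error tends to zero along a sequence of pairs $(d,h)$ if and only if $\omega h\to0$.*

*Proof.* The condition $\omega h\le\frac1{30}$ implies $h\lambda\le\frac12$. The field $F=0$ attains the error $\delta$. For $F\equiv\varepsilon e_1^{\otimes d}$ and $Y_0=A_0=e_0^{\otimes d}$, the numerical solution is constant and the error is $\varepsilon$. The rest follows from Theorems 2.2 and 3.1. ∎

### 3.2. Tangential fields with prescribed coordinates

We build the examples in coordinates and then extend them to $\mathcal V$ with bounds independent of $d$. The construction is stated so as to cover section 4 as well.

Let $s\in\{1,2\}$ and $n_j\ge2s$. Let $\mathcal M_s$ be the manifold of tensors whose single-mode unfoldings $Y_{(j)}$ all have rank $s$. Thus $\mathcal M_1=\mathcal N_{(1,\dots,1)}$. Fix $c_0\in\mathcal C=(\mathbb R^s)^{\otimes d}$ with $c_{0,(j)}c_{0,(j)}^T=I/s$ for all $j$. For $w=(\sigma,\theta)\in\mathcal C\times\mathbb R^d$, put

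$$\Psi(w)=\Big(\bigotimes_jU(\theta_j)\Big)(c_0+\sigma),\qquad U(\theta_j)=\begin{pmatrix}\cos\theta_j\,I_s\\ \sin\theta_j\,I_s\\0\end{pmatrix}\in\mathbb R^{n_j\times s}.$$

**Lemma 3.3.** *There are absolute constants $C,\varrho>0$ such that the following holds. Let $\varphi(t,w)=(g,f)\in\mathcal C\times\mathbb R^d$ be continuous, with bound and Lipschitz constant in $w$ at most $\gamma$ on $\|w\|\le1$. Then there is a continuous field $F$, everywhere tangent to $\mathcal M_s$, that satisfies (2.4) with $B,L\le C\gamma$ and*

$$F(t,\Psi(w))=\Psi'(w)\varphi(t,w)\qquad\text{for }\|w\|\le\varrho .$$

*It is autonomous if $\varphi$ is. If $\varphi$ is affine in $w$, then $F$ is infinitely differentiable in $Y$, with $L'\le C\gamma$. Moreover, $\|w-\widetilde w\|\le C\|\Psi(w)-\Psi(\widetilde w)\|$ for $\|w\|,\|\widetilde w\|\le\varrho$.*

*Proof.* Let $\|Z-\Psi(0)\|<\frac18$. Denote by $c(Z)$ the leading $s\times\dots\times s$ block of $Z$. Let $Z_j$ be the mode-$j$ unfolding of the block in which only the $j$th index exceeds $s$. Put

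$$X_j=Z_jc_{0,(j)}^T\big(c(Z)_{(j)}c_{0,(j)}^T\big)^{-1},\qquad W_j=\begin{pmatrix}I_s\\X_j\end{pmatrix}.$$

We have $\|X_j\|_F\le2\|Z_j\|_F$, and the blocks are disjoint, so $\sum_j\|X_j\|_F^2\le\frac1{16}$. If $Z\in\mathcal M_s$, then $W_j$ spans the column space of $Z_{(j)}$, and $Z=(\bigotimes_jW_j)c(Z)$.

Define $w(Z)=(\sigma,\theta)$ by

$$\theta_j=\arctan (X_j)_{11},\qquad\beta=\prod_j\cos\theta_j,\qquad\sigma=c(Z)/\beta-c_0 .$$

This map is holomorphic and bounded by an absolute constant. It satisfies $w(\Psi(\widetilde w))=\widetilde w$ whenever $\|\widetilde w\|\le1$ and $\Psi(\widetilde w)$ lies in the ball.

Let $\mathsf J$ generate the rotation between the first two blocks of $s$ coordinates, so that $U'=\mathsf JU$. Define

$$\mathcal J(Z)(g,f)=\frac d{d\zeta}\Big|_{\zeta=0}\Big(\bigotimes_j(I+\zeta f_j\mathsf J)W_j\Big)\big(c(Z)+\zeta\beta g\big).$$

This vector is tangent to $\mathcal M_s$ if $Z\in\mathcal M_s$, and $\mathcal J(\Psi(w))=\Psi'(w)$. With $a=\|X_j\|$ and $b=|\zeta f_j|$,

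$$\|(I+\zeta f_j\mathsf J)W_j\|^2\le(1+ab)^2+(a+b)^2\le e^{3(a^2+b^2)} .$$

The differentiated expression is thus bounded by an absolute constant for $|\zeta|\le1$ and $\|(g,f)\|\le1$. By Cauchy's estimate, so is $\mathcal J(Z)$.

Both $w$ and $\mathcal J$ are holomorphic in $Z$. Cauchy's estimates therefore bound their first two derivatives by absolute constants on the ball of radius $\frac1{16}$. Choose an absolute $\varrho\le\frac1{64}$ such that $\|w(Z)\|\le1$ for $\|Z-\Psi(0)\|\le4\varrho$. Let $\chi$ be a smooth radial cutoff supported in that ball and equal to one on the concentric ball of radius $2\varrho$. Set

$$F(t,Z)=\chi(Z)\,\mathcal J(Z)\,\varphi(t,\operatorname{Re}w(Z)).$$

The bounds follow from the product and chain rules. Finally,
$$\|\Psi'(w)(g,f)\|^2=\|g\|^2+\|c_0+\sigma\|^2\|f\|^2$$
and $\|c_0\|=1$, so $\Psi$ maps $\|w\|\le\varrho$ into the region where $\chi=1$. The last claim is the Lipschitz bound for $w(Z)$. ∎

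### 3.3. Proof of Theorem 3.1

Take $s=1$ and $c_0=1$. The projection $K_i$ retains $\partial_\sigma\Psi$ and $\partial_{\theta_i}\Psi$ and annihilates the other partial derivatives. The projection $S_i$ retains only $\partial_\sigma\Psi$. As long as $\|w\|\le\varrho$, the $i$th forward substep is therefore

$$\dot\sigma=g,\qquad\dot\theta_i=f_i,\qquad\dot\theta_j=0\quad(j\ne i),$$

and a backward substep involves only the equation for $\sigma$.

Let $k\in\{h,h/2\}$ be the length of a sweep, and start from $w=0$. In each example, the bounds for $\varphi$ and all exact and numerical values of $w$, including those within substeps, are $O(\gamma)$ uniformly in $d$ and $h$. We fix a small absolute $\gamma>0$ so that $B,L\le1$, $L'\le1$ in case (c), and $\|w\|\le\varrho$. By Lemma 3.3, it suffices to bound the error in $w$ from below.

*Case (a).* Let $a(t)$ be $k$-periodic, equal to $\sin^2(2\pi t/k)$ on $[0,k/2]$ and to zero on $[k/2,k]$. With $\mu=\min(1,1/(dk))$, take

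$$f=0,\qquad g=\gamma\big(\mu\,a(t)+a(t-k/2)\,\sigma\big).$$

Put $\alpha=\gamma k/4$. Over one sweep interval, the exact flow and each forward substep map $\sigma$ to $e^\alpha(\sigma+\mu\alpha)$. A backward substep with the original clock maps $\sigma$ to $e^{-\alpha}(\sigma-\mu\alpha)$. Each forward–backward pair thus adds $\mu\alpha(1-e^{-\alpha})$, and a sweep is

$$\sigma\mapsto e^\alpha(\sigma+\mu\alpha)+(d-1)\mu\alpha(e^\alpha-1).$$

Since $d\mu\alpha\le\gamma/4$, all values are $O(\gamma)$. After $1/k$ sweeps, the error is

$$(d-1)\mu\alpha\,(e^{\gamma/4}-1)\ \ge\ \frac{\gamma^2}{32}\min(1,dk).$$

*Case (b).* Let $m=\min(d,2k^{-2})$. Let $b\in\mathbb R^d$ have its first $m$ entries equal to $m^{-1/2}$ and the others zero. With $\eta=\gamma k/\sqrt m$, take

$$f=\gamma b,\qquad g=\gamma\operatorname{dist}(\theta,\eta\mathbb Z^d).$$

In one sweep interval, the exact $\theta$ crosses the diagonal of an $m$-dimensional lattice cube. Its mean distance from the lattice is $\sqrt m\,\eta/4$.

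The numerical $\theta$ reaches the same vertex along $m$ edges, spending time $k$ on each at mean distance $\eta/4$. All other substeps take place at lattice points and have no effect. The exact and numerical values of $\sigma$ at $t=1$ are therefore

$$\frac{\gamma^2k}{4}\qquad\text{and}\qquad\frac{\gamma^2k\sqrt m}{4}.$$

Since $m\ge2$ and $k\sqrt m=\min(k\sqrt d,\sqrt2)$, all values are $O(\gamma)$ and the claim follows.

*Case (c).* Let $m\ge2$ be the largest integer with $3m\le d$ and $kH_{m-1}\le1$. If $m=\lfloor d/3\rfloor$, then $H_{m-1}\ge\ln m\ge\frac13\ln d$. Otherwise $kH_m>1$. In both cases,

$$kH_{m-1}\ge\tfrac13\min(1,k\ln d). \tag{3.1}$$

Let $M$ and $G$ be the $m\times m$ matrices with zero diagonal and off-diagonal entries $1/(j-l)$ and $1/|j-l|$. Let $b=m^{-1/2}(1,\dots,1)^T$. Then $\|M\|\le\pi$. Since $(Gb)_j=(H_{j-1}+H_{m-j})/\sqrt m$,

$$\|Gb\|\ge H_{m-1}. \tag{3.2}$$

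Call the angles of the modes $3j-2,3j-1,3j$, respectively, $\xi_j,\eta_j,\zeta_j$. Take $g=0$, keep any remaining angles constant, and let

$$\dot\xi=\gamma b,\qquad\dot\eta=\gamma M\xi,\qquad\dot\zeta=\gamma M\eta .$$

With $\alpha=\gamma k$, a sweep produces the increments

$$\Delta\xi=\alpha b,\qquad\Delta\eta=\alpha M\xi+\tfrac\alpha2(M\pm G)\Delta\xi,\qquad\Delta\zeta=\alpha M\eta+\tfrac\alpha2(M\pm G)\Delta\eta,$$

with the minus sign for the reverse order. The triangular matrices $\frac12(M\pm G)$ have absolute row and column sums at most $H_{m-1}\le1/k$. Hence all increments are $O(\gamma k)$ and all values are $O(\gamma)$.

The component $\xi$ is exact, and each sweep adds the error $\pm\frac12\alpha^2Gb$ to $\eta$. The Lie–Trotter error in $\eta$ at $t=1$ is thus $\frac12\gamma^2k\,Gb$, and (3.1) and (3.2) give the claim.

For Strang, $\eta$ is exact after each full step. Let $\eta^0,\eta^1,\eta^2$ be its values at the beginning, middle, and end of a step. The increment of $\zeta$ is

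$$\tfrac\alpha2M(\eta^0+2\eta^1+\eta^2)+\tfrac\alpha2G(2\eta^1-\eta^0-\eta^2).$$

The exact $\eta$ is quadratic in $t$ with second derivative $\gamma^2Mb$, and $\eta^1$ has the error $\frac12\alpha^2Gb$. Every step therefore adds to $\zeta$ the same error

$$v=\tfrac12\alpha^3\big(G^2+MG-GM+\tfrac13M^2\big)b .$$

Reversing the indices preserves $Gb$ and changes the sign of $Mb$, so these vectors are orthogonal. Also $|(Mb)_j|\le(Gb)_j$. Hence

$$\langle b,v\rangle=\tfrac12\alpha^3\big(\|Gb\|^2-\tfrac13\|Mb\|^2\big)\ge\tfrac13\alpha^3\|Gb\|^2 .$$

After $1/(2k)$ steps, the error is at least $\frac16\gamma^3(kH_{m-1})^2$. With (3.1), this completes the proof. ∎

## 4. Time integration of Tucker tensors

The logarithmic bound rests on (2.15), which uses that the projections are nested on both sides of the cut. We finish by showing that it does not extend to the Tucker format.

Consider autonomous $F$ and the Tucker integrator of [9, 12]. For $i=1,\dots,d$ it performs the substeps (2.3). Now $K_i$ projects the rows of the mode-$i$ unfolding onto the current right basis, obtained from a QR factorization of the core. The projection $S_i$ is $K_i$ times the projection onto the updated basis of mode $i$. A Galerkin step for the core in the updated bases concludes the time step.

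**Theorem 4.1.** *Let $F$ be autonomous and satisfy (2.4), and (2.5) on a manifold of fixed multilinear rank. With $\lambda=3\sqrt{d+1}\,L$ and $h\lambda\le\frac12$, the Tucker integrator satisfies (2.6) with $\kappa=\sqrt d$.*

*Conversely, let $d\ge6$, $n_j\ge4$, and $1/h\in\mathbb N$. At multilinear rank $(2,\dots,2)$ there is an autonomous, infinitely differentiable problem with $B=L=L'=1$ and $\delta=\varepsilon=0$ such that*

$$\|Y_{1/h}-A(1)\|\ge c\min(1,\sqrt d\,h),$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $P_i$ project the modes $1,\dots,i$ onto their updated bases. Put $K_{d+1}=P_d$ and $P_{d+1}=S_{d+1}=0$. Then $D_i=K_i-S_i$ is a subprojection of $\Pi_i=P_{i-1}-P_i$. The projection $N_i=\Pi_i-D_i$ satisfies $\|N_iF(x_i)\|\le\varepsilon$, by the first argument of Lemma 2.5 applied to the mode-$i$ unfolding. The proof of case (b) uses only these properties. With $d+1$ in place of $d$, it gives the upper bound.

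For the lower bound we use Lemma 3.3 with $s=2$ and identify $\mathcal C$ with the real functions on $\{\pm1\}^d$. Let $m=\min(\lfloor d/2\rfloor-1,h^{-2})$. Take independent random signs $\tau_0,\dots,\tau_m$, where $\tau_0$ has mean $0$ and the others have mean $\frac12$. Form a random point of $\{\pm1\}^d$ whose coordinates $j$ and $m+j$ equal $\tau_0\tau_j$ for $1\le j\le m$, and whose remaining coordinates equal $\tau_0$.

Let $c_0$ be the square root of the probability mass function of this point. Each coordinate is uniform and has a duplicate, so $c_{0,(j)}c_{0,(j)}^T=I/2$.

Let $v_j$ be $c_0$ times the $j$th coordinate function. Put $\xi=v_d$ and $g_j=v_j-\frac12\xi$ for $j\le m$. For distinct $j,l\le m$ we have $\langle v_j,\xi\rangle=\frac12$ and $\langle v_j,v_l\rangle=\frac14$. Thus $\xi,g_1,\dots,g_m$ are orthogonal, with $\|\xi\|=1$ and $\|g_j\|^2=\frac34$.

Let $\Sigma_j(c)$ be the orthogonal projection onto the tensors obtained by applying a real $2\times2$ matrix to mode $j$ of $c$. At $c_0$, an orthonormal basis of its range consists of $c_0$, $v_j$, and their reflections in coordinate $j$. The reflected functions vanish on the support of $c_0$. For $j\le m$ we therefore have

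$$\Sigma_j(c_0)\xi=\tfrac12v_j,\qquad\langle\xi,\Sigma_j(c_0)g_j\rangle=\tfrac38 .$$

Both singular values of $c_{0,(j)}$ equal $2^{-1/2}$, so $\Sigma_j$ is Lipschitz near $c_0$ with absolute constants. Consequently, for $\|\sigma\|$ below an absolute constant,

$$\langle\xi,\Sigma_j(c_0+\sigma)g_j\rangle\ge\tfrac14. \tag{4.1}$$

Let $b\in\mathbb R^d$ have its first $m$ entries equal to $m^{-1/2}$ and the others zero. Choose

$$f=\gamma b,\qquad g=\gamma\sum_{j\le m}\theta_jg_j,$$

and start from $w=0$. The exact solution has $\langle\xi,\sigma\rangle=0$ for all times.

In the $j$th forward substep, $\dot\theta_j=\gamma b_j$ and $\dot\sigma=\Sigma_jg$, with $\Sigma_j$ evaluated at the start of the substep. The backward substep uses the same $\Sigma_j$, with $\theta$ frozen at its new value. Together they change $\sigma$ by

$$\gamma\int_0^h\big(\theta_j(t)-\theta_j(h)\big)\,dt\;\Sigma_jg_j=-\frac{\gamma^2h^2}{2\sqrt m}\,\Sigma_jg_j$$

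if $j\le m$, and leave it unchanged otherwise. The final core step adds $hg$, which is orthogonal to $\xi$.

Since $h\sqrt m\le1$, all values of $w$ are $O(\gamma)$. Hence Lemma 3.3 and (4.1) apply for a small absolute $\gamma$. After $1/h$ steps,

$$\langle\xi,\sigma\rangle\le-\tfrac18\gamma^2h\sqrt m ,$$

which proves the lower bound. ∎
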